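# Deep ReLU Networks and Anisotropic Radial Functions: The Cost of the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper and lower bounds are established for the size of deep ReLU neural networks which approximate anisotropic radial functions $x\mapsto g(|Ax+b|)$ in high dimension $d$. Known constructions in Sobolev norms use order $d^2$ weights. For analytic profiles, well-conditioned $A$ and accuracies polynomially small in $d$, it is shown that the optimal size is $d^{3/2+o(1)}$ in every $W^{1,p}$, $1\le p\le\infty$, and $d^{1+o(1)}$ in every $L^p$, $p<\infty$. The transition between the two regimes is also determined. If the $L^2$-norm of the gradient of the approximant is required to be at most $K$, then the optimal size is $d+d^{3/2}/K$, up to logarithmic factors. Small networks can therefore be accurate, but only at the price of a large Dirichlet energy. The lower bounds place no restriction on the depth or on the magnitude of the weights.

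**Keywords:** Deep neural networks, radial functions, Sobolev norms, Dirichlet energy, lower bounds

**Subject Classification:** 41A25, 41A46, 41A63, 68T07

## 1 Introduction

Neural networks (NNs for short) for partial differential equations are commonly trained by minimizing a functional which involves derivatives. Opschoor, Petersen and Schwab [11] point out that a rough approximant is of no use to such a method, however small its $L^p$-error, and they accordingly prove their approximation results in Sobolev norms. Their high-dimensional results concern the *anisotropic radial functions*
$$f(x)=g(|Ax+b|),\qquad A\in\mathbb R^{d\times d},\quad b\in\mathbb R^d .$$
Using the folding networks of McCane and Szymanski [10], they reach $W^{1,\infty}$-accuracy $\varepsilon$ with $4d^2+O(d\log(d/\varepsilon))$ weights, in addition to a network for the profile $g$ [11, Theorem 6.5]. The term $4d^2$ pays for storing $A$. It appears unchanged when only function values are approximated [11, Theorem 6.7]. We ask how much of this term is necessary, and whether the answer depends on the control of the gradient.

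The sequel [12] improves the networks for the profile and refers to [11] for the multivariate part. Sobolev norm bounds for smoothness classes (e.g. [6, 7, 15]) describe the dependence on $\varepsilon$ for fixed $d$. Weights can be saved by *bit extraction* [2, 3, 8, 16], and by encoding a vector in a single number [13]. These devices round the input. They destroy the gradient, and they fail near the discontinuities of the rounding. The usual remedy combines shifted copies of the network, at least $d+1$ of which are needed to cover every point. This would bring us back to $d^2$. For the functions above in a Sobolev norm, we know of no earlier subquadratic upper bound, and of no superlinear lower bound that allows arbitrary depth and weights.

### Main Results

Let $\Omega$ be the unit ball of $\mathbb R^d$, equipped with the uniform probability measure $\mu$. Let $\mathcal A_d$ be the set of $d\times d$ matrices with singular values in $[1/2,1]$, and write $f_A(x):=g(|Ax|)$. Given a requirement on an approximant $F$ of $f_A$, let $M_d$ be the least $M$ such that, for every $A\in\mathcal A_d$, the requirement is met by a ReLU NN with at most $M$ nonzero weights.

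**Theorem 1.1.** *Let $g$ be analytic and nonconstant on $[0,1]$, let $a\ge2$, and let $\varepsilon=d^{-a}$. The following holds for all sufficiently large $d$, with constants $c,C,K_0>0$ independent of $d$ and $K$.*

*(a) For the requirement $\|f_A-F\|_{L^p(\mu)}\le\varepsilon$, where $1\le p<\infty$,*
$$d/4\le M_d\le Cd\log^3d .$$

*(b) For the requirement $\|f_A-F\|_{L^2(\mu)}\le\varepsilon$ and $\|\nabla F\|_{L^2(\mu)}\le K$, where $K\ge K_0$,*
$$c\Big(d+\frac{d^{3/2}}{K\sqrt{\log d}}\Big)\le M_d\le C\Big(d+\frac{d^{3/2}}{K}\Big)\log^3d .$$

*(c) For the requirement $\|f_A-F\|_{W^{1,p}(\mu)}\le\varepsilon$, where $1\le p\le\infty$,*
$$c\,\frac{d^{3/2}}{\sqrt{\log d}}\le M_d\le d^{3/2}\exp\big(C\sqrt{\log d}\big).$$

The upper bound in (c) is proved in Theorem 4.3 for general invertible $A$, shifts $b$ and profiles $g\in W^{2,\infty}$. Part (b) quantifies the concern about roughness raised in [11]. The functions $f_A$ have Dirichlet energy $O(1)$ and admit accurate NNs of size $d^{1+o(1)}$, yet in the worst case all such NNs have energy at least $d^{1-o(1)}$. This is reminiscent of the law of robustness of Bubeck and Sellke [4], which however concerns the fitting of noisy data with bounded weights.

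For the upper bound in (c), we write $|Ax|^2$ redundantly in terms of about $d$ bilinear forms of rank about $\sqrt d$. The encoding is an iterated version of Lagrange coded computing [17]. At each point, the forms whose inputs are close to a rounding discontinuity are removed from the representation, with coefficients that depend continuously on the point. For the lower bounds, we observe that a narrow layer confines the gradient to a field of low-dimensional subspaces. In a small NN, such a layer occurs so early that this field carries little information on $A$.

### Outline

Section 2 fixes the NN formalism, and Section 3 treats integer arithmetic. The upper bounds in $W^{1,\infty}$ are proved in Section 4, and those under an energy constraint in Section 5. Section 6 contains the lower bounds and the proof of Theorem 1.1. Section 7 discusses the scope of the results.

### Notation

We assume $d\ge2$, and logarithms are to base 2. The generic constant $C$ is absolute in Sections 2–5, unless a dependence is indicated. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|_2$ is the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ are the Frobenius norm and inner product. On a convex set we use the submultiplicative norm $\|v\|_{W^{1,\infty}}:=\sup|v|+\operatorname{Lip}(v)$. Finally,
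$$\varrho(t):=\max\{0,t\},\qquad \chi(t):=\varrho(t)-\varrho(t-1),\qquad \omega:=2^{\lceil\sqrt{\log d}\rceil}.$$

## 2 Neural Networks and Their Calculus

We use the model of [11, Definition 2.1]. A NN is a sequence $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ with $A_\ell\in\mathbb R^{N_\ell\times N_{\ell-1}}$ and $b_\ell\in\mathbb R^{N_\ell}$. Its realization $\mathrm R(\Phi)$ applies the maps $z\mapsto A_\ell z+b_\ell$ in turn, with $\varrho$ acting componentwise after all but the last. Its depth is $L(\Phi)=L$. Its size $M(\Phi)$ is the number of nonzero entries of all $A_\ell$ and $b_\ell$.

The following facts are consequences of [11, Propositions 2.2–2.5].

- A composition of any number of NNs is realized with the sum of their depths and at most four times the sum of their sizes.
- NNs of equal depth can be run in parallel, and their sizes add.
- The identity on $\mathbb R^k$ is realized with any depth $L$ and size at most $2kL$.

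Minima and maxima of two numbers are realized exactly with bounded size. Hence $N$ numbers can be sorted with depth $CN$ and size $CN^2$.

We also use the product network of Yarotsky and of Schwab and Zech, as stated in [11, Proposition 4.1]. For $\kappa\ge1$ and $\delta\in(0,1/2)$, it has depth and size at most $C\log(\kappa/\delta)$. On $[-\kappa,\kappa]^2$, its error and both weak partial derivatives of its error are bounded by $\delta$.

An *arithmetic scheme* of width $J$ and depth $T$ is a sequence $z^0,\dots,z^T$ of tuples of at most $J$ functions on a convex set. Each component of $z^t$ is a copy of a component of $z^{t-1}$, or the sum, difference or product of two of them.

**Lemma 2.1.** *Suppose that all functions in such a scheme have $W^{1,\infty}$-norm at most $\Lambda$, where $\Lambda\ge2$. For $\delta\in(0,1/2]$, there is a NN $\Phi$ such that all components of $z^T-\mathrm R(\Phi)\circ z^0$ have $W^{1,\infty}$-norm at most $\delta$, and*
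$$M(\Phi)\le CJT\big(T\log\Lambda+\log(1/\delta)\big).$$

*Proof.* Replace each product by the product network with $\kappa=\Lambda+1$ and accuracy $\delta':=(10\Lambda)^{-T}\delta$. Perform the other operations exactly, and extend them to the same depth by identity networks. This gives the size bound.

Let $\varepsilon_t$ be the largest error after round $t$, so that $\varepsilon_0=0$. As long as $\varepsilon_{t-1}\le1$, submultiplicativity gives
$$\varepsilon_t\le(2\Lambda+1)\varepsilon_{t-1}+(2\Lambda+3)\delta'\le5\Lambda(\varepsilon_{t-1}+\delta').$$
By induction, $\varepsilon_t\le(10\Lambda)^t\delta'\le\delta$. □

## 3 ReLU Emulation of Integer Arithmetic

The first lemma collects standard constructions: bit extraction [3], folding, and the median device of [8]. For $E\ge1$, we define the continuous staircase
$$S_E(t):=\lfloor t\rfloor+\min\{1,E(t-\lfloor t\rfloor)\}.$$

**Lemma 3.1.** *Let $n\in\mathbb N$, $\eta\in(0,1)$ and $E\ge1$. There are NNs of depth and size at most $Cn$ which return, for $|t|\le2^n$,*

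*(i) the value $\lfloor t\rfloor$, provided that $t-\lfloor t\rfloor\le1-\eta$;*

*(ii) the value $\operatorname{dist}(t,\mathbb Z)$;*

*(iii) the value $S_E(t)$.*

*Proof.* After an integer shift, we have $t\in[0,2^{n+2})$.

(i) For $j=n+1,\dots,0$, apply $t\mapsto t-2^j\chi(1+(t-2^j)/\eta)$. Since $t-2^j\notin(-\eta,0)$, this subtracts $2^j$ if $t\ge2^j$ and does nothing otherwise. The result is the fractional part, which we subtract from the input.

(ii) Apply $t\mapsto|t-2^j|$ for $j=n+1,\dots,0$, and then $t\mapsto\min\{t,1-t\}$.

(iii) For $i=0,1,2$, let $j_i$ be the output of (i), with $\eta=1/4$ and $n+1$ in place of $n$, at $t-i/3$. The three exceptional sets are disjoint, so at least two of the $j_i$ are exact. An exact $j_i$ satisfies $0\le t-j_i<2$, and therefore
$$S_E(t)=j_i+\chi(E(t-j_i))+\chi(E(t-j_i-1)).$$
We return the median of the three right-hand sides. □

Next, we store each column of an integer matrix in a single weight. This is Kronecker substitution.

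**Lemma 3.2.** *Let $m\le2^n$, and let $B\in\mathbb Z^{m\times m}$ have entries of modulus at most $2^n$. There is a NN of depth at most $Cmn$ and size at most $Cmn\log(2m)$ which returns $Bz$ for all $z\in\mathbb Z^m\cap[-2^n,2^n]^m$.*

*Proof.* After padding with zeros, $m$ is a power of two. Let $P:=2^{3n+2}$. The number
$$\sum_{i=1}^mP^{i-1}\big((Bz)_i+2^{3n}\big)$$
is an affine function of $z$, so it is computed with $m+1$ weights. Its digits in base $P$ are the numbers $(Bz)_i+2^{3n}$.

An integer $Z$ with $2j$ digits splits into the two integers $\lfloor Z/P^j\rfloor$ and $Z-P^j\lfloor Z/P^j\rfloor$ with $j$ digits. By Lemma 3.1(i) with $\eta=P^{-j}$, this takes depth and size $Cjn$. We split repeatedly, for $j=m/2,m/4,\dots,1$. Each round consists of $m/(2j)$ parallel splittings, and hence has depth $Cjn$ and size $Cmn$. □

Where they are not exact, these NNs can have enormous derivatives. The following *gate* removes them.

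**Lemma 3.3.** *On a convex set, let $\rho$ be Lipschitz and let $z$ be continuous. Suppose that on $\{\rho>\eta\}$ the function $z$ is locally constant and $|z|\le\Lambda$. Put*
$$\gamma:=\chi(\rho/\eta-1),\qquad [z]:=\max\{-\Lambda\gamma,\min\{z,\Lambda\gamma\}\}.$$
*Then $[z]=z$ on $\{\rho\ge2\eta\}$. Moreover, $|[z]|\le\Lambda$ and $\operatorname{Lip}([z])\le\Lambda\operatorname{Lip}(\rho)/\eta$.*

*Proof.* The first two claims are immediate. The function $[z]$ is continuous and vanishes on $\{\rho\le\eta\}$. Near any other point it is a 1-Lipschitz function of $\Lambda\gamma$. □

## 4 Emulation in $W^{1,\infty}$

### 4.1 Quadratic Forms

**Proposition 4.1.** *Let $Q\in[-1,1]^{d\times d}$, $q(x):=x^\top Qx$ and $\delta\in(0,1/2]$. There is a NN $\Phi$ with*
$$\|q-\mathrm R(\Phi)\|_{W^{1,\infty}([-1,1]^d)}\le\delta,\qquad M(\Phi)\le d^{3/2}\omega^C\log(1/\delta).$$

*Proof.* Let $r$ be the least integer with $\omega^{2r}\ge4d$. Put $N:=6\omega^2$ and $m:=\lceil d/\omega^r\rceil$. Since $r\le2+\log\omega$, we have
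$$m\le2\sqrt d,\qquad N^r\le d\,\omega^C,\qquad\log d\le\omega^C. \tag{4.1}$$
Let $\eta:=2^{-n}$ and $H:=\eta^{-2}$, where $n$ is chosen in Step 4. We write $\Gamma$ for generic quantities which are at most $2^{\omega^C}$ and do not depend on $n$. All functions are considered on $[-1,1]^d$.

**Step 1. Encoding.** Pad $x$ and $Q$ with zeros to dimension $m\omega^r$. Consider the tree of words $\nu$ over $\{1,\dots,N\}$ of length $|\nu|\le r$. To each node we attach two linear functions $u_\nu,y_\nu$ of $x$ with values in $\mathbb R^{m\omega^{r-|\nu|}}$, a square matrix $Q_\nu$, and the function $q_\nu:=u_\nu^\top Q_\nu y_\nu$. At the root we take $u_\emptyset=y_\emptyset=x$ and $Q_\emptyset=Q$.

Let $\mathcal Z:=\{-1,\dots,-\omega^2\}$, and let $(\ell_a)_{a\in\mathcal Z}$ be the Lagrange basis for these points. Fix a bijection $a\mapsto(i_a,j_a)$ from $\mathcal Z$ to $\{1,\dots,\omega\}^2$. For $|\nu|<r$, split $u_\nu$ and $y_\nu$ into $\omega$ blocks $u^i_\nu$ and $y^j_\nu$ of equal length, and split $Q_\nu$ into corresponding blocks $Q_\nu^{ij}$. For $s\in\mathbb R$, put
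$$u_{\nu s}:=\sum_{a\in\mathcal Z}\ell_a(s)u_\nu^{i_a},\qquad y_{\nu s}:=\sum_{a\in\mathcal Z}\ell_a(s)y_\nu^{j_a},\qquad Q_{\nu s}:=\sum_{a\in\mathcal Z}\ell_a(s)Q_\nu^{i_aj_a}. \tag{4.2}$$
The values $s=1,\dots,N$ define the children of $\nu$. For these values $|\ell_a(s)|\le(2N)^N$. Hence, at all nodes, the coefficients of $u_\nu,y_\nu$ and the entries of $Q_\nu$ are bounded by $\Gamma$.

The function $s\mapsto q_{\nu s}$ is a polynomial of degree less than $N/2$, and $q_\nu=\sum_{a\in\mathcal Z}q_{\nu a}$. Let $\lambda_1,\dots,\lambda_N$ be the Lagrange basis for the points $1,\dots,N$. For $e\in[0,1]^N$ and $s=1,\dots,N$, we define
$$\alpha_s(e):=\sum_{a\in\mathcal Z}\lambda_s(a)\prod_{t=1}^N\Big(1-e_t\,\frac{s-a}{t-a}\Big). \tag{4.3}$$
The product is a continuous version of the erasure locator polynomial of a Reed–Solomon code. We have
$$\begin{aligned}&\alpha_s(e)=0&&\text{if }e_s=1,\\ &q_\nu=\sum_{s=1}^N\alpha_s(e)\,q_{\nu s}&&\text{if at most }N/2\text{ of the }e_t\text{ are nonzero.}\end{aligned}\tag{4.4}$$
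The first claim follows from the factor with $t=s$. For the second, fix $a$. The product in (4.3), multiplied by $q_{\nu s}$, is a polynomial in $s$ of degree less than $N$. Its value at $s=a$ is $q_{\nu a}$. We express this value by interpolation in $1,\dots,N$ and sum over $a$.

**Step 2. Choice of the rounding grids.** For each leaf $\nu$, take a shift $\sigma_\nu\in[0,1)$ and put
$$\rho_\nu(x):=\min_w\operatorname{dist}(Hw(x)+\sigma_\nu,\mathbb Z),$$
where $w$ runs through the $2m$ components of $u_\nu$ and $y_\nu$. Then $\operatorname{Lip}(\rho_\nu)\le\Gamma H$. We claim that, if $\Gamma\eta<1$, the shifts can be chosen so that *at every $x$, fewer than $4d$ leaves satisfy $\rho_\nu(x)<(r+2)\eta$*.

There is a grid of at most $(\Gamma\eta^{-3})^d$ points in the cube such that moving $x$ to the nearest grid point changes every $\rho_\nu$ by at most $\eta$. Choose the shifts independently and uniformly. At a fixed grid point, the events $\rho_\nu<(r+3)\eta$ are independent, and each has probability at most $4m(r+3)\eta$. The probability that $4d$ of them occur at some grid point is therefore at most
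$$(\Gamma\eta^{-3})^d\,\big(4m(r+3)N^r\eta\big)^{4d}\le(\Gamma\eta)^d<1 .$$
This proves the claim.

For an inner node, let $\rho_\nu$ be the $(N/2)$-th largest of $\rho_{\nu1},\dots,\rho_{\nu N}$. This preserves the Lipschitz bound. If $\rho_\nu(x)$ is below some threshold, then so are the values of more than $N/2$ of its children. Since $(N/2)^r\ge4d$, the claim implies
$$\rho_\emptyset\ge(r+2)\eta\quad\text{on }[-1,1]^d. \tag{4.5}$$

**Step 3. Decoding.** Put $\tau_j:=(r+2-j)\eta$. For $|\nu|\ge1$, let
$$e_\nu:=\chi\big(1-(\rho_\nu-\tau_{|\nu|})/\eta\big).$$
Thus $e_\nu=1$ where $\rho_\nu\le\tau_{|\nu|}$, and $e_\nu=0$ where $\rho_\nu\ge\tau_{|\nu|-1}$. We define
$$W_\emptyset:=1,\qquad W_{\nu s}:=W_\nu\,\alpha_s(e_{\nu1},\dots,e_{\nu N}).$$

If $W_\nu(x)\ne0$, then $\rho_\nu(x)\ge\tau_{|\nu|}$. For the root this is (4.5), and for the other nodes it follows from the first line of (4.4). If moreover $\nu$ is an inner node, then at least $N/2$ children have $\rho_{\nu s}(x)\ge\tau_{|\nu|}$, and hence $e_{\nu s}(x)=0$. The second line of (4.4) now shows that $W_\nu q_\nu=\sum_sW_{\nu s}q_{\nu s}$ everywhere. Consequently,
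$$q=\sum_{|\nu|=r}W_\nu q_\nu. \tag{4.6}$$
For every leaf, the definitions and the product rule give
$$W_\nu=0\ \text{ on }\{\rho_\nu\le2\eta\},\qquad|W_\nu|\le\Gamma,\qquad\operatorname{Lip}(W_\nu)\le\Gamma\eta^{-3}. \tag{4.7}$$

**Step 4. Linearization at the leaves.** Fix a leaf, and omit its index from $u$ and $y$. Let $B$ be obtained by rounding the entries of $Q_\nu$ to $H^{-2}\mathbb Z$. With componentwise rounding, put
$$\bar u:=H^{-1}\lfloor Hu+\sigma_\nu\rfloor,\qquad\bar y:=H^{-1}\lfloor Hy+\sigma_\nu\rfloor,\qquad v_\nu:=\langle u,B\bar y\rangle+\langle y-\bar y,B^\top\bar u\rangle .$$
Then
$$q_\nu-v_\nu=(u-\bar u)^\top B(y-\bar y)+u^\top(Q_\nu-B)y .$$
On $\{\rho_\nu>\eta\}$ the vectors $\bar u$ and $\bar y$ are locally constant, so that
$$|q_\nu-v_\nu|\le\Gamma\eta^4,\qquad|\nabla(q_\nu-v_\nu)|\le\Gamma\eta^2\qquad\text{on }\{\rho_\nu>\eta\}. \tag{4.8}$$
By (4.6)–(4.8), the function $F^*:=\sum_{|\nu|=r}W_\nu v_\nu$ satisfies
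$$\|q-F^*\|_{W^{1,\infty}}\le\Gamma\eta.$$
We now fix $n\le\omega^C\log(1/\delta)$ such that $\Gamma\eta\le\delta/2$ for each of the quantities $\Gamma$ in this proof.

**Step 5. The network.** The recursion (4.2) computes all $u_\nu,y_\nu$ with depth $Cr$ and size $mN^r\omega^C$.

A first NN continues with Lemma 3.1(i), and then with Lemma 3.2 for the integer matrices $H^2B$ and $H^2B^\top$. For every leaf, it returns $B\bar y$ and $B^\top\bar u$ on $\{\rho_\nu>\eta\}$. Its depth is at most $mn\omega^C$, and its size is at most $mN^rn\omega^C$.

A second NN, also with input $x$, uses Lemma 3.1(i), (ii) and sorting. It returns all $\rho_\nu$ and $e_\nu$ exactly. For every leaf it also returns $u$ and $y$, and it returns $\bar y$ on $\{\rho_\nu>\eta\}$. It has at most $n\omega^C$ layers, each with at most $mN^r\omega^C$ weights.

We equalize the two depths by placing an identity network on $\mathbb R^d$ *before* the shallower NN. This costs at most $dmn\omega^C$ weights.

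Next, we gate the outputs for $B\bar y$, $B^\top\bar u$ and $\bar y$ by Lemma 3.3, with $\rho=\rho_\nu$ and $\Lambda=\Gamma$. By (4.7), using the gated outputs does not change $F^*$. All outputs now have $W^{1,\infty}$-norm at most $\Gamma\eta^{-3}$.

From these outputs and constants, the defining formulas for $\alpha_s$, $W_\nu$, $v_\nu$ and $F^*$ form an arithmetic scheme, in which we evaluate sums along binary trees. Its width is at most $mN^r\omega^C$ and its depth is at most $\omega^C$. Every intermediate result is a signed sum of at most $\Gamma$ products of at most $\omega^C$ inputs, so its norm is at most $2^{n\omega^C}$. Lemma 2.1 emulates $F^*$ with accuracy $\delta/2$ and size $mN^rn\omega^C$.

By (4.1), the total size is at most $d^{3/2}n\omega^C$. □

### 4.2 Anisotropic Radial Functions

We now derive an anisotropic version of [11, Proposition 6.2]. The gradient has to be accurate arbitrarily close to the origin, so we make the NN positively homogeneous.

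**Proposition 4.2.** *Let $\|A\|_2=1$, $\kappa:=\|A^{-1}\|_2<\infty$ and $\delta\in(0,1/2]$. There is a NN of size at most $d^{3/2}\omega^C\log(\kappa/\delta)$ whose realization $F$ satisfies, on all of $\mathbb R^d$,*
$$(1-\delta)|Ax|\le F(x)\le|Ax|,\qquad\operatorname{Lip}\big(|A\,\cdot|-F\big)\le\delta .$$

*Proof.* It suffices to construct $F$ with $F(0)=0$ and $\operatorname{Lip}(|A\,\cdot|-F)\le\delta/(4\kappa)$. The relative error of $F$ is then at most $\delta/4$, and $(1-\delta/4)F$ has the stated properties.

Let $n:=\log(d\kappa/\delta)$. By [11, Proposition 6.2], for every $\delta'\in(0,1)$ there is a NN of size $Cd\log(d/\delta')$ which vanishes at $0$ and differs from $|\cdot|$ by a $\delta'$-Lipschitz function. Composing it with $A$ gives the required $F$ with size $C(d^2+dn)$. This suffices if $n\ge\sqrt d$, so we assume $n<\sqrt d$.

Let $q(x):=|Ax|^2$ and $U:=\{z:1/4<\|z\|_1<1\}$. On $U$, the values of $q$ lie in $[(16d\kappa^2)^{-1},1]$. Put $\delta':=2^{-C'n}$, where $C'$ is a large absolute constant. Let $\tilde q$ be given by Proposition 4.1 with accuracy $\delta'$.

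On $[(32d\kappa^2)^{-1},2]$, the square root has a NN approximation $\tilde s$ with $W^{1,\infty}$-error $\delta'$ and size $Cn^3\le Cdn$. To see this, expand its derivative to degree $O(n)$ about the midpoints of $O(n)$ dyadic intervals, and integrate. Then apply [11, Proposition 5.1], which emulates a continuous spline with $O(n)$ pieces of degree $O(n)$ to relative $W^{1,\infty}$-accuracy $2^{-O(n)}$ with size $O(n^3)$.

Let $F_0:=\tilde s\circ\tilde q$. On $U$, the error
$$\sqrt q-F_0=(\sqrt q-\sqrt{\tilde q})+(\sqrt{\,\cdot\,}-\tilde s)\circ\tilde q$$
and its local Lipschitz constant are at most $(d\kappa)^C\delta'$.

We modify the NN for $F_0$ as follows. Compute $\vartheta(x):=2\|x\|_1$, carry it through all layers in one additional neuron, and replace each bias $\beta$ by $\beta\vartheta(x)$. This increases the size by at most a constant factor, plus $Cd$. Since $\varrho$ is positively homogeneous, the new realization is
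$$F(x)=\vartheta(x)F_0(x/\vartheta(x)),\qquad F(0)=0.$$
For $x\neq0$ we have $x/\vartheta(x)\in U$ and
$$|Ax|-F(x)=\vartheta(x)\,(\sqrt q-F_0)(x/\vartheta(x)).$$
Now $\operatorname{Lip}(\vartheta)=2\sqrt d$, and the derivative of $x\mapsto x/\vartheta(x)$ has norm at most $(1+\sqrt d)/\vartheta(x)$. Thus $\operatorname{Lip}(|A\,\cdot|-F)\le4\sqrt d\,(d\kappa)^C\delta'$. This is at most $\delta/(4\kappa)$ if $C'$ is large enough. □

**Theorem 4.3.** *Let $A\in\mathbb R^{d\times d}$ be invertible with condition number $\kappa$. Let $b\in\mathbb R^d$, $R>0$ and $D:=\{x:|Ax+b|\le R\}$. For $g\in W^{2,\infty}([0,R])$, put $\|g\|:=\max_{j\le2}\|g^{(j)}\|_{L^\infty}$ and $f(x):=g(|Ax+b|)$. Let $\varepsilon\in(0,1)$, and let $\Phi^g$ be a NN with*
$$\|g-\mathrm R(\Phi^g)\|_{W^{1,\infty}([0,R])}\le\tfrac{\varepsilon}{2}\|g\|.$$
*Then there is a NN $\Phi^f$ with*
$$\begin{aligned}\|f-\mathrm R(\Phi^f)\|_{L^\infty(D)}&\le\varepsilon\|g\|,\\ \|\nabla(f-\mathrm R(\Phi^f))\|_{L^\infty(D)}&\le\varepsilon\|A\|_2\|g\|,\\ M(\Phi^f)&\le4M(\Phi^g)+d^{3/2}\omega^C\log\big(2\kappa(1+R)/\varepsilon\big).\end{aligned}$$

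*Proof.* Let $F$ be given by Proposition 4.2 for $A/\|A\|_2$ and $\delta:=\varepsilon/(4+4R)$. Put $t(x):=|Ax+b|$ and $\tilde t(x):=\|A\|_2F(x+A^{-1}b)$. The translation costs $2d$ weights. On $D$,
$$0\le\tilde t\le t\le R,\qquad t-\tilde t\le\delta R,\qquad\operatorname{Lip}(t-\tilde t)\le\delta\|A\|_2.$$
Let $\Phi^f$ realize $\mathrm R(\Phi^g)\circ\tilde t$. The function $g\circ t-g\circ\tilde t$ is bounded by $\delta R\|g\|$, and its gradient is bounded by $\delta(1+R)\|A\|_2\|g\|$. For $(g-\mathrm R(\Phi^g))\circ\tilde t$, the corresponding bounds are $\frac\varepsilon2\|g\|$ and $\frac\varepsilon2(1+\delta)\|A\|_2\|g\|$. Adding these estimates proves the theorem. □

## 5 Emulation under an Energy Constraint

The NN of Section 4 carries all $d$ coordinates of $x$ through its deep part. If a larger energy is allowed, we may first apply a steep staircase to each coordinate. At a typical point, most coordinates then take lattice values and can be packed by Lemma 3.2. The few remaining ones are carried in a count-min sketch [5].

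**Proposition 5.1.** *Let $Q$ be symmetric with $\|Q\|_2\le1$, and let $q(x):=x^\top Qx$. For $E\in\{1,\dots,d\}$ and $\delta\in(0,1/2]$, there is a NN $\Phi$ with*
$$\|q-\mathrm R(\Phi)\|_{L^2(\mu)}\le\delta,\qquad\|\nabla\mathrm R(\Phi)\|_{L^2(\mu)}\le6\sqrt E,\qquad M(\Phi)\le C\,\frac{d^{3/2}}{\sqrt E}\log^3(d/\delta).$$

*Proof.* Let $k:=\lceil d/E\rceil$, and let $h$ be the largest power of two with $h\le\delta/(32d)$. Let $\eta:=2^{-n}\le h$ and $H:=\eta^{-2}$, where $n\le C\log(d/\delta)$ is fixed in Step 3. All random choices below are independent and uniform.

**Step 1. The staircase.** Choose $\varsigma_1,\dots,\varsigma_d\in[0,1)$ at random, and put $y_i(x):=hS_E(x_i/h+\varsigma_i)$. Then $|y-x|\le2h\sqrt d$, and hence $|q\circ y-q|\le\delta/2$ on $\Omega$.

For fixed $x$, the derivative $\partial_iy_i$ equals $E$ with probability $1/E$, and vanishes otherwise. Moreover, $(Qy)_i^2\le2(Qx)_i^2+8h^2d$. Therefore
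$$\mathbb E\,\|\nabla(q\circ y)\|_{L^2(\mu)}^2\le4E(2+8h^2d^2)\le9E. \tag{5.1}$$

Let $T(x)$ be the set of indices $i$ for which $x_i/h+\varsigma_i$ has fractional part less than $1/E$. For $i\notin T(x)$ we have $y_i\in h\mathbb Z\subset H^{-1}\mathbb Z$. The cardinality of $T(x)$ is binomial with mean at most $k$. By Chernoff's bound, it exceeds $k':=6k+8n$ with probability at most $2^{-k'}\le\eta^8$.

**Step 2. The sketch.** Choose $8n$ random maps $\pi_j:\{1,\dots,d\}\to\{1,\dots,2k'\}$. The sketch of $t\in\mathbb R^d$ consists of the $O(kn^2)$ numbers
$$s^\pm_{j,l}:=\sum_{i:\,\pi_j(i)=l}\varrho(\pm t_i).$$
We decode it by
$$\tilde t_i:=\min_js^+_{j,\pi_j(i)}-\min_js^-_{j,\pi_j(i)}.$$
The map $t\mapsto\tilde t$ fixes $0$ and has Lipschitz constant at most $2d$.

Call $x$ *decodable* if, for every $i$, there is a $j$ with $\pi_j(i)\notin\pi_j(T(x)\setminus\{i\})$. In this case $\tilde t=t$ for all $t$ supported in $T(x)$. A fixed $x$ fails to be decodable with probability at most $\eta^8+d2^{-8n}\le\eta^7$.

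**Step 3. Seven roundings.** Let $B$ be a symmetric rounding of $Q$ to $H^{-2}\mathbb Z$. For $\nu=1,\dots,7$, choose $\sigma_\nu\in[0,1)$ at random, and put
$$\bar y_\nu:=H^{-1}\lfloor Hy+\sigma_\nu\rfloor,\qquad\rho_\nu:=\min_i\operatorname{dist}(Hy_i+\sigma_\nu,\mathbb Z),$$
$$e_\nu:=\chi(3-\rho_\nu/\eta),\qquad W_\nu:=(1-e_\nu)\prod_{\nu'<\nu}e_{\nu'}.$$
Then $W_\nu=0$ on $\{\rho_\nu\le2\eta\}$, and $\sum_\nu W_\nu=1$ wherever some $\rho_\nu$ exceeds $3\eta$.

Let $[\cdot]$ denote the gate of Lemma 3.3 with $\rho=\rho_\nu$ and $\Lambda=d^C$. Its value depends only on the restriction of the argument to $\{\rho_\nu>\eta\}$. We define
$$t_\nu:=y-[\bar y_\nu],\qquad F^*:=\sum_{\nu=1}^7W_\nu\,\big\langle[\bar y_\nu]+2\tilde t_\nu,\,[B\bar y_\nu]\big\rangle .$$
Each factor is bounded by $d^C$ and has Lipschitz constant at most $d^C\eta^{-3}$. Hence
$$\|F^*-q\circ y\|_{W^{1,\infty}(\Omega)}\le d^C\eta^{-3}. \tag{5.2}$$

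Let $\mathcal G$ be the set of decodable points at which some $\rho_\nu$ exceeds $3\eta$. A fixed $x$ lies outside $\mathcal G$ with probability at most $\eta^7+(6d\eta)^7$. Where $W_\nu\ne0$, the vector $t_\nu=y-\bar y_\nu$ is supported in $T(x)$. On $\mathcal G$ we therefore have
$$q\circ y-F^*=\sum_{\nu=1}^7 W_\nu\Big((y-\bar y_\nu)^\top B(y-\bar y_\nu)+y^\top(Q-B)y\Big).$$
As in (4.7) and (4.8), the right-hand side has $W^{1,\infty}(\Omega)$-norm at most $d^C\eta$. Lipschitz functions which agree on a measurable set have the same gradient almost everywhere on that set. Using (5.2) outside $\mathcal G$, we obtain
$$\mathbb E\,\|F^*-q\circ y\|^2_{W^{1,2}(\mu)}\le d^C(\eta^2+\eta^{-6}\eta^7)\le d^C\eta. \tag{5.3}$$

Choose $n$ so that the right-hand side is at most $\delta^2/48$. By (5.1), (5.3) and Markov's inequality, we can fix the random choices such that
$$\|\nabla(q\circ y)\|_{L^2(\mu)}^2\le27E,\qquad\|F^*-q\circ y\|_{W^{1,2}(\mu)}\le\delta/4.$$
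Both error claims now hold for any NN which emulates $F^*$ with $W^{1,\infty}$-error at most $\delta/4$.

**Step 4. The network.** By Lemma 3.1, a first stage of size $Cdn^2$ computes the $\rho_\nu$ and the sketches of the $t_\nu$. It also computes each $\bar y_\nu$ on $\{\rho_\nu>\eta\}$.

For the second stage, split $B$ and the identity matrix, padded with zeros, into $O(k)$ square blocks of side $m\le2d/\sqrt k$. Apply Lemma 3.2 to each block, after scaling it to integers. This takes depth $Cmn$ and size $Ckmn\log(2m)$. In parallel, carry the sketches and the seven numbers $\rho_\nu$, at a cost of $Ckn^2\cdot mn$.

The third stage adds the block products, applies the gates and decodes the sketches, with size $C(km+dn^2)$. What remains is an arithmetic scheme of width $Cd$ and depth $C\log d$, with $\Lambda=2^{Cn}$. By Lemma 2.1 it costs $Cdn^3$.

The total size is at most $Cd\sqrt k\,n^3$, and $k\le2d/E$. □

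**Corollary 5.2.** *Let $g$ be analytic on $[0,1]$, let $A\in\mathcal A_d$, and let $E,\delta$ be as above. There is a NN of size at most $C(g)\,d^{3/2}E^{-1/2}\log^3(d/\delta)$ whose realization $F$ satisfies*
$$|F|\le C(g),\qquad\|f_A-F\|_{L^2(\mu)}\le C(g)(\delta+2^{-d/2}),\qquad\|\nabla F\|_{L^2(\mu)}\le C(g)\sqrt E .$$

*Proof.* By [11, Theorem 5.9], an analytic function on a compact interval has a NN approximation with $W^{1,\infty}$-error $\delta$ and size $O(\log^2(1/\delta))$. We apply this to $t\mapsto g(\sqrt t)$ on $[1/16,1]$, and precede the NN by the projection of $\mathbb R$ onto this interval. The resulting function is bounded and Lipschitz, uniformly in $\delta$. We compose it with the NN of Proposition 5.1 for $Q=A^\top A$. The projection leaves $q(x)$ unchanged unless $|x|<1/2$, and this set has measure $2^{-d}$. □

## 6 Lower Bounds

**Theorem 6.1.** *Let $g\in C^1([0,1])$ be nonconstant on $[1/2,1]$. There are $c>0$ and $d_0$, depending only on $g$, with the following property. Let $d\ge d_0$, and for every $A\in\mathcal A_d$ let $F_A$ be the realization of a NN of size at most $M$.*

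*(i) If $\|f_A-F_A\|_{L^1(\mu)}\le cd^{-3/2}$ for all $A$, or $\|f_A-F_A\|_{L^2(\mu)}\le cd^{-1/2}$ for all $A$, then $M\ge d/4$.*

*(ii) If $K\ge1$, and $\|f_A-F_A\|_{L^2(\mu)}\le cd^{-1/2}$ and $\|\nabla F_A\|_{L^2(\mu)}\le K$ for all $A$, then*
$$MK\ge c\,d^{3/2}/\sqrt{\log d}.$$

*(iii) If $\|\nabla f_A-\nabla F_A\|_{L^1(\mu)}\le c$ for all $A$, then $M\ge c\,d^{3/2}/\sqrt{\log d}$.*

The proof uses two lemmas. The first provides vector fields which correlate with $\nabla f_A$. The second shows that, for some $A$, one of these fields is almost orthogonal to the gradient of a small NN.

### 6.1 Test Fields

Let $\mathcal S$ be the space of symmetric $d\times d$ matrices with zero diagonal. Its dimension is $n_*:=d(d-1)/2$. We call $X\in\mathcal S$ a *sign matrix* if its off-diagonal entries are $\pm d^{-1/2}$, so that $\|X\|_F^2=d-1$. There is an absolute constant $C_0$ such that at least half of the sign matrices satisfy $\|X\|_2\le C_0$ [14, Corollary 4.4.8]. We denote the set of these by $\mathcal X$.

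A matrix $Y\in\mathcal S$ is a *test matrix for $X$* if
$$\|Y\|_F^2\le d,\qquad\langle X,Y\rangle_F\ge(d-1)/2.$$
With it we associate the field
$$\xi_Y(x):=(|x|^2I-xx^\top)Yx .$$
For $X,Y\in\mathcal S$, the mean values of $\langle Xx,Yx\rangle$ and $(x^\top Xx)(x^\top Yx)$ over the unit sphere are, respectively,
$$\frac{\langle X,Y\rangle_F}{d}\qquad\text{and}\qquad\frac{2\langle X,Y\rangle_F}{d(d+2)}. \tag{6.1}$$
For a test matrix, we thus have $|\xi_Y|\le\sqrt d$ on $\Omega$ and $\|\xi_Y\|_{L^2(\mu)}\le1$.

The field $\xi_Y$ is tangential to spheres, and $\operatorname{div}\xi_Y=-d\,x^\top Yx$. For Lipschitz $v$, integration by parts and (6.1) give
$$\Big|\int\langle\nabla v,\xi_Y\rangle\,d\mu\Big|=d\,\Big|\int v\,x^\top Yx\,d\mu\Big|\le\min\big\{\sqrt{2d}\,\|v\|_{L^2(\mu)},\ d^{3/2}\|v\|_{L^1(\mu)}\big\}. \tag{6.2}$$

**Lemma 6.2.** *Let $g$ be as in Theorem 6.1. There is $c_1(g)>0$ such that, for large $d$, every $X\in\mathcal X$ has an associated matrix $A(X)\in\mathcal A_d$ with*
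$$\Big|\int\langle\nabla f_{A(X)},\xi_Y\rangle\,d\mu\Big|\ge c_1\qquad\text{for all test matrices }Y\text{ for }X.$$

*Proof.* Let $\varphi(t):=g'(t)/t$, and choose $t_0\in(1/2,1)$ with $\varphi(t_0)\ne0$. Choose $\lambda\in(0,1)$ so small that the interval $[t_0(1-\lambda)^2,t_0(1+\lambda)]$ lies in $[1/2,1]$, and that $|\varphi-\varphi(t_0)|\le|\varphi(t_0)|/8$ on it. Put
$$A=A(X):=t_0(I+\lambda X/C_0)^{1/2}\in\mathcal A_d.$$
Since $\langle x,\xi_Y\rangle=0$, we have
$$\langle\nabla f_A,\xi_Y\rangle=\frac{t_0^2\lambda}{C_0}\,\varphi(|Ax|)\,\psi(x),\qquad\psi(x):=\langle Xx,\xi_Y(x)\rangle .$$
By (6.1) and the Cauchy–Schwarz inequality,
$$\int\psi\,d\mu=\frac{d}{d+4}\,\frac{\langle X,Y\rangle_F}{d+2}\ge\frac12-o(1),\qquad\int|\psi|\,d\mu\le1 .$$

For $1-\lambda\le|x|\le1$, the number $|Ax|$ lies in the interval chosen above. The rest of $\Omega$ has measure $(1-\lambda)^d$, and there $\psi$ and $\langle\nabla f_A,\xi_Y\rangle$ are $O(\sqrt d)$. The integral in question therefore has modulus at least
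$$\frac{t_0^2\lambda}{C_0}\,|\varphi(t_0)|\,\Big(\frac12-\frac18-o(1)\Big),$$
uniformly in $X$ and $Y$. □

### 6.2 Gradients of Small Networks

We use Warren's bound in the form of [1, Theorem 8.3]. If $p_1,\dots,p_s$ are polynomials of degree at most $\Delta$ in $M\le s$ real variables, then the vector $(\mathbf 1_{p_i>0})_{i\le s}$ takes at most $2(2es\Delta/M)^M$ values. In particular, for $M\le d^2$,
$$d^C\text{ polynomials of degree at most }d^C\text{ in }M\text{ variables have at most }d^{C'M}\text{ sign patterns.} \tag{6.3}$$
The layer-by-layer use of this bound in Step 2 below is taken from [2, 3].

**Lemma 6.3.** *Let $d$ be large and $d/4\le M\le d^{3/2}$. For each $X\in\mathcal X$, let $F_X$ be a nonconstant scalar function realized by a NN of size at most $M$. Then there are $X\in\mathcal X$, a test matrix $Y$ for $X$, and a measurable field $P_X$ of orthogonal projections such that*
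$$P_X\nabla F_X=\nabla F_X\ \text{ a.e.},\qquad\|P_X\xi_Y\|_{L^2(\mu)}\le C\,\frac{M\sqrt{\log d}}{d^{3/2}},$$
*with an absolute constant $C$.*

*Proof.* Put $k:=\lceil C_1M^2d^{-2}\log d\rceil$, where $C_1$ is a large absolute constant.

**Step 1. The first narrow layer.** A neuron whose incoming weights and bias all vanish can be deleted. No layer disappears in this process, because $F_X$ is nonconstant. We may thus assume that $\sum_{j\ge1}N_j\le M$.

Let $\ell\ge1$ be the first index with $N_\ell\le k$. It exists because $N_L=1$, and it satisfies $\ell\le1+M/k$. Let $\Sigma_j(x)$ be the diagonal $0$–$1$ matrix which marks the neurons of layer $j$ with positive input at $x$. Put
$$J(x):=A_\ell\Sigma_{\ell-1}(x)A_{\ell-1}\cdots\Sigma_1(x)A_1 .$$
Let $P_X(x)$ be the orthogonal projection onto the row space of $J(x)$. Its rank is at most $k$. The chain rule on the linear regions of the NN shows that $\nabla F_X(x)$ lies in this space for almost every $x$.

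**Step 2. Counting the projection fields.** Draw $d^7$ independent points $x_i$ from $\mu$. By Hoeffding's inequality, for a fixed pair $X,X'$ the estimate
$$\int\|P_X-P_{X'}\|_2^2\,d\mu\le\max_i\|P_X(x_i)-P_{X'}(x_i)\|_2^2+d^{-2} \tag{6.4}$$
fails with probability at most $\exp(-2d^3)$. There are at most $2^{d^2}$ pairs. We can therefore fix points for which (6.4) holds for all pairs.

We now partition $\mathcal X$ into classes by successive refinement.

First, fix $\ell$, the widths $N_1,\dots,N_\ell$, and the positions of the nonzero weights in these layers. There are at most $d^{CM}$ possibilities. We regard the values of these weights as at most $M$ real variables.

Second, fix $\Sigma_j(x_i)$ for all $i$, successively for $j=1,\dots,\ell-1$. Once the earlier patterns are fixed, the inputs to layer $j$ are polynomials of degree at most $j\le M$ in the variables. By (6.3), each layer multiplies the number of classes by at most $d^{CM}$. Within a class, the entries of $G_i:=J(x_i)^\top J(x_i)$ are now fixed polynomials of degree at most $2M$.

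Third, let $\epsilon_j(G_i)$ be the $j$-th elementary symmetric function of the eigenvalues of $G_i$, with $\epsilon_0=1$. It is a polynomial in the entries of $G_i$. Since $G_i$ is positive semidefinite, its rank $r_i$ is the largest $j$ with $\epsilon_j(G_i)>0$. One more application of (6.3) therefore fixes all ranks. Then
$$P_X(x_i)=I-\frac1{\epsilon_{r_i}(G_i)}\sum_{j=0}^{r_i}(-1)^j\epsilon_{r_i-j}(G_i)\,G_i^j,$$
as one checks on each eigenvector of $G_i$. The entries of $P_X(x_i)$ are thus rational functions of degree at most $d^C$ with positive denominator.

Finally, compare these entries with all points of $d^{-2}\mathbb Z\cap[-1,1]$, and apply (6.3) a last time. This determines every entry up to $d^{-2}$, and hence every $P_X(x_i)$ up to $1/d$ in the spectral norm.

The total number of classes is at most
$$\exp\big(CM(1+M/k)\log d\big)\le\exp\big(Cd^{3/2}\log d+Cd^2/C_1\big)<\tfrac12e^{n_*/16},$$
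provided that $C_1$ and $d$ are large. Some class $\mathcal Y$ therefore contains more than a fraction $e^{-n_*/16}$ of all sign matrices. Let $P$ be the projection field of one member of $\mathcal Y$. By (6.4),
$$\int\|P_X-P\|_2^2\,d\mu\le2d^{-2}\qquad\text{for all }X\in\mathcal Y. \tag{6.5}$$

**Step 3. Choice of $X$ and $Y$.** Consider the positive semidefinite quadratic form $Y\mapsto\|P\xi_Y\|^2_{L^2(\mu)}$. On the space of all $d\times d$ matrices, with the Frobenius inner product, its trace is
$$\int|x|^2\,\big\|P(x)(|x|^2I-xx^\top)\big\|_F^2\,d\mu\le k .$$
Its restriction to $\mathcal S$ also has trace at most $k$. Let $\Pi$ be the orthogonal projection in $\mathcal S$ onto the eigenspaces of this restriction with eigenvalue greater than $8k/n_*$. The rank of $\Pi$ is at most $n_*/8$.

In the natural orthonormal basis of $\mathcal S$, a uniformly random sign matrix is $\sqrt{2/d}\,\zeta$, with $\zeta$ uniform in $\{\pm1\}^{n_*}$. Let $\gamma$ be an independent standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$, we find
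$$\mathbb E\,e^{|\Pi\zeta|^2/4}=\mathbb E\,e^{\langle\Pi\gamma,\zeta\rangle/\sqrt2}\le\mathbb E\,e^{|\Pi\gamma|^2/4}=2^{\operatorname{rank}(\Pi)/2}\le e^{n_*/16}.$$
Thus $|\Pi\zeta|^2>n_*/2$ has probability at most $e^{-n_*/16}$. Consequently, some $X\in\mathcal Y$ satisfies $\|\Pi X\|_F^2\le\|X\|_F^2/2$.

The matrix $Y:=X-\Pi X$ is then a test matrix for $X$, and
$$\|P\xi_Y\|_{L^2(\mu)}^2\le\frac{8k}{n_*}\|Y\|_F^2\le\frac{16k}{d}.$$
With (6.5) and $|\xi_Y|\le\sqrt d$, this gives $\|P_X\xi_Y\|_{L^2(\mu)}\le6\sqrt{k/d}$. Since $M\ge d/4$, we have $k\le CM^2d^{-2}\log d$, and the lemma follows. □

### 6.3 Proofs of the Main Theorems

*Proof of Theorem 6.1.* For $X\in\mathcal X$, write $f_X:=f_{A(X)}$ and $F_X:=F_{A(X)}$. Under the assumptions of (i) or (ii), and for small $c$, Lemma 6.2 and (6.2) give
$$\Big|\int\langle\nabla F_X,\xi_Y\rangle\,d\mu\Big|\ge\frac{c_1}2 \tag{6.6}$$
for every $X\in\mathcal X$ and every test matrix $Y$ for $X$.

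(i) Suppose that $M<d/4$, and fix $X$. The function $F_X$ depends on fewer than $d/4$ coordinates. Let $Y$ be obtained from $X$ by setting the corresponding rows and columns to zero. For $d\ge4$, this is a test matrix for $X$. Each monomial of $x^\top Yx$ is odd in a coordinate on which $F_X$ does not depend. Hence $\int F_X\,x^\top Yx\,d\mu=0$. By (6.2), this contradicts (6.6).

(ii) By (i), we may assume that $d/4\le M\le d^{3/2}$. The functions $F_X$ are nonconstant by (6.6). With $X,Y,P_X$ from Lemma 6.3,
$$\frac{c_1}2\le\Big|\int\langle\nabla F_X,P_X\xi_Y\rangle\,d\mu\Big|\le CK\,\frac{M\sqrt{\log d}}{d^{3/2}} .$$

(iii) For large $d$, it suffices to prove the bound with $M$ replaced by $\max\{M,d\}$. So we may again assume that $d/4\le M\le d^{3/2}$. Let $\Lambda:=\|g'\|_{L^\infty}$, so that $|\nabla f_X|\le\Lambda$. Lemma 6.2 implies
$$c_1^2\le\|\nabla f_X\|_{L^2(\mu)}^2\le\Lambda\|\nabla f_X\|_{L^1(\mu)}.$$
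Hence the $F_X$ are nonconstant if $c$ is small, and we can take $X,Y,P_X$ from Lemma 6.3.

The function $|(I-P_X)\nabla f_X|$ is bounded both by $\Lambda$ and by $|\nabla f_X-\nabla F_X|$. Its $L^2(\mu)$-norm is therefore at most $\sqrt{\Lambda c}$. By Lemma 6.2,
$$c_1\le\|(I-P_X)\nabla f_X\|_{L^2(\mu)}+\Lambda\|P_X\xi_Y\|_{L^2(\mu)}\le\sqrt{\Lambda c}+C\Lambda\,\frac{M\sqrt{\log d}}{d^{3/2}} .$$
For small $c$, the first term is at most $c_1/2$, and the claim follows. □

*Proof of Theorem 1.1.* The lower bounds follow from Theorem 6.1, because $\mu$ is a probability measure and $\varepsilon\le d^{-2}$.

For the upper bound in (b), use Corollary 5.2 with $E:=\min\{d,\lfloor(K/K_0)^2\rfloor\}$ and $\delta:=d^{-a-1}$, where $K_0\ge1$ is the constant $C(g)$ of that corollary.

For (a), use the same corollary with $E=d$. The error is uniformly bounded, so its $L^p$-norm is at most a constant times the power $\min\{1,2/p\}$ of its $L^2$-norm. Thus $\delta=d^{-ap-1}$ suffices.

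For (c), use Theorem 4.3 with $b=0$, $R=1$ and $\kappa\le2$, noting that $\Omega\subset D$. By [11, Theorem 5.9], the NN for the profile has size $O(\log^2d)$. □

**Remark 6.4.** Theorem 4.3 cannot be obtained by emulating the block $x\mapsto Ax$ of [11] more economically in a Sobolev norm. Consider the matrices $A=(3I+X/C_0)/4\in\mathcal A_d$ for $X\in\mathcal X$. Suppose that each has a NN of size at most $M\le d^2$ whose Jacobian, on a set of positive measure, differs entrywise from $A$ by less than $(4C_0\sqrt d)^{-1}$. The signs of this Jacobian determine $X$. There are at most $d^{CM}$ architectures and $2^M$ activation patterns, and (6.3) allows at most $d^{CM}$ sign patterns for each. Hence $M\ge cd^2/\log d$. The NN of Theorem 4.3 avoids this bound because it never emulates the vector $Ax$.

## 7 Conclusions and Further Directions

We determined the exponent of the dimension in the size of ReLU NN approximations of anisotropic radial functions. It equals $1$ in $L^p$ for $p<\infty$, and $3/2$ in every $W^{1,p}$. Between these regimes, the product of the optimal size and the admissible $H^1$-seminorm is $d^{3/2}$, up to logarithmic factors.

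The results have three limitations. First, the savings concern the number of weights. The weights in Lemma 3.2 are very long integers, so no saving in the number of bits is claimed; see [9] for this distinction. Second, Theorem 4.3 depends on the condition number. It improves on the term $4d^2$ in [11, Theorem 6.5] when $d$ is large and $\log(\kappa(1+R)/\varepsilon)\le d^{1/2-\theta}$ for some fixed $\theta>0$, and we have not determined the optimal joint dependence on $d$, $\kappa$ and $\varepsilon$. Third, Lemma 6.3 uses the layered model of [11], in which passing a value through a layer costs at least one weight. It does not apply to networks with free skip connections.

One norm is not settled here. For approximation of $f_A$ in $L^\infty$ with no condition on the gradient, our results place the exponent between $1$ and $3/2$. By Theorem 6.1(ii), an exponent below $3/2$ would require approximants whose energy grows like a power of $d$.
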